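# Shortest Counterexamples for Simple Soundness Proofs in Reachability Logic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rusu and Nowak gave three proof systems for Reachability Logic on transition systems: a coinductive one, a mixed inductive-coinductive one, and an inductive one with circular hypotheses. They proved that, with arbitrary sets of states as predicates, each is sound and complete. Their soundness proofs become harder as the systems become more compositional. We prove all three soundness theorems by one elementary argument, after correcting a misprinted premise in the third system. A terminating execution *refutes* a formula if it visits the left-hand side but not the right-hand side. The logical rules then become propositional tautologies, an execution step shortens a refutation, and soundness follows from an inequality on the length of a shortest refutation. Proofs of completeness and compositionality are included.

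## 1 Introduction

A formula of Reachability Logic (RL) [11] states that every terminating execution from one set of states passes through another. Such formulas express partial correctness without reference to a particular programming language. Proof systems for RL deal with loops by allowing infinite proofs, or by allowing a goal to be used in its own proof once an execution step has been taken. Justifying these two devices is the main task of a soundness proof.

Rusu and Nowak [8] study three such systems over arbitrary transition systems, written $\vdash$, $\Vdash$ and $\Vvdash$. Their central result is that all three are sound and complete. The last system is the most compositional, since two formulas can be proved on separate components, each assuming the other. It also has the hardest soundness proof, a well-founded induction on triples whose order depends on the whole proof tree. The other two systems have separate coinductive soundness proofs.

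**Contributions.** We give a simpler proof of that result.

> **Main Theorem** (Rusu and Nowak). *Consider any transition system, with all sets of states as predicates. Without hypotheses, each of the systems in Figures 1–3 proves exactly the valid formulas. From valid hypotheses, the systems in Figures 2 and 3 prove only valid formulas.*

The simplification concerns soundness, and has two ingredients.

- We test a formula on all terminating executions, wherever they start, and read it as "if the left-hand side is visited, so is the right-hand side". Transitivity is then transitivity of implication. The step rule is the only rule whose justification changes the execution, and it just deletes the first state.
- We assign to each formula $\varphi$ the length $d(\varphi)$ of a shortest execution that fails this test. In the first two systems, the least value $x$ of $d$ on the formulas provable from valid hypotheses satisfies $x\ge x+1$, so it is infinite. In the third, the circular rule amounts to the fact that $x\ge\min(h,x)+1$ implies $x\ge h+1$.

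The completeness and compositionality proofs are condensed forms of the arguments of [8], supplied in full where that paper omits them. The only external result we use is the Knaster–Tarski theorem.

**Related Work.** Bounding the length of executions is an established way to justify circular rules. Von Oheimb [7] and Nipkow [6] use bounded validity for Hoare logics with recursive procedures, and the same idea underlies step-indexing [1]. The closest earlier argument is the soundness proof of all-path RL by Ştefănescu et al. [11, Section 7]. It concerns a different calculus, and uses an induction on proofs with an inner induction on a bound. Our function $d$ is a numerical form of bounded validity, an idea for which we claim no novelty. Section 6 explains what our formulation saves.

Descent on the length of a counterexample is also the usual justification of cyclic proofs; see Brotherston et al. [2] for Hoare logic. Ciobâcă and Lucanu [3] justify a circular rule for RL by unfolding finite proofs into infinite ones. Abstract accounts of guarded circular reasoning include parameterised coinduction [4], tower induction [10] and metric coinduction [5]. In particular, the inequality $x\ge x+1$ is the familiar contraction argument applied to $2^{-x}$. None of these frameworks is needed below.

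The paper [8] has a journal version [9], which we have not been able to consult. Our comparisons refer to [8].

**Organisation.** Section 2 defines validity and $d$, and contains all our reasoning about executions. Sections 3–5 treat the three systems in turn, and Section 6 compares the proofs with earlier ones. Theorems 1–10 are numbered as in [8]. The Main Theorem consists of Theorems 2–5, 7 and 8.

## 2 Preliminaries

### 2.1 Fixpoints and Transition Systems

Let $F$ be a monotone function on the subsets of a set. The Knaster–Tarski theorem [12] states that there is a least $X$ with $F(X)\subseteq X$ and a greatest $X$ with $X\subseteq F(X)$, and that both are fixpoints of $F$. The latter is written $\nu F$.

Fix a transition system $\mathcal S=(S,\to)$, with no restriction on its size or branching. A *predicate* is a subset of $S$. The set of *final* states, those without a successor, is written $\bullet$. The set of all successors of states in $p$ is written $\partial p$.

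A *path* is a nonempty sequence $s_0\to s_1\to\cdots$ that is infinite or ends in a final state. A *run* is a finite path, and its *length* is its number of transitions. A path *visits* $p$ if one of its states lies in $p$.

We compute in $\mathbb N\cup\{\infty\}$, with $\infty+1=\infty$ and $\min\emptyset=\infty$. Thus $x\ge x+1$ holds only for $x=\infty$.

### 2.2 Reachability Formulas and Their Ranks

A *formula* is a pair of predicates. We write it $l\Rightarrow r$, shortening the notation $l\Rightarrow\!\Diamond\,r$ of [8].

**Definition 1 (Validity [8]).** Let $\leadsto$ be the largest relation between paths and predicates such that, whenever $\tau\leadsto r$, either $\tau$ starts in $r$, or $\tau=s\,\tau'$ for a path $\tau'$ with $\tau'\leadsto r$. The formula $l\Rightarrow r$ is *valid*, written $\mathcal S\models l\Rightarrow r$, if $\tau\leadsto r$ for every path $\tau$ starting in $l$.

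**Definition 2 (Rank).** A run *refutes* $l\Rightarrow r$ if it visits $l$ and does not visit $r$. The *rank* $d(\varphi)$ of a formula is the least length of a run refuting it, or $\infty$ if there is none. The rank of a set $X$ of formulas is $d(X)=\min\{d(\varphi)\mid\varphi\in X\}$.

**Lemma 1.** *The following are equivalent: (a) $\mathcal S\models l\Rightarrow r$; (b) every run starting in $l$ visits $r$; (c) $d(l\Rightarrow r)=\infty$.*

*Proof.* The relation "$\tau$ is infinite or visits $r$" has the property in Definition 1, so it is contained in $\leadsto$. Suppose that $\tau\leadsto r$ for a run $\tau$ not visiting $r$. Then the same holds for its successive tails, down to its last state, where the defining property fails. Hence (a) and (b) are equivalent.

A run violating (b) refutes $l\Rightarrow r$, and a refuting run has a suffix violating (b). Hence (b) and (c) are equivalent. ∎

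The next lemma is shared by the three soundness proofs.

**Lemma 2.**

*(i) For all predicates,*

$$
\begin{aligned}
d(r\Rightarrow r)&=\infty,\\
d(l\Rightarrow r)&\ge d(l'\Rightarrow r)\quad\text{if } l\subseteq l',\\
d(l_1\cup l_2\Rightarrow r)&\ge\min\big(d(l_1\Rightarrow r),\,d(l_2\Rightarrow r)\big),\\
d(l\Rightarrow r)&\ge\min\big(d(l\Rightarrow m),\,d(m\Rightarrow r)\big).
\end{aligned}
$$

*(ii) If $l\subseteq l'\cup r$ and $l'\cap\bullet=\emptyset$, then $d(l\Rightarrow r)\ge d(\partial l'\Rightarrow r)+1$.*

*Proof.* (i) No run refutes $r\Rightarrow r$. In each of the other lines, a run refuting the formula on the left also refutes a formula on the right. In the last line, it refutes $m\Rightarrow r$ if it visits $m$, and $l\Rightarrow m$ otherwise.

(ii) Let $s_0\cdots s_n$ refute $l\Rightarrow r$, with $s_i\in l$. Since $s_i\notin r$, we have $s_i\in l'$. So $s_i$ is not final, which gives $i<n$ and $s_{i+1}\in\partial l'$. Therefore $s_1\cdots s_n$ refutes $\partial l'\Rightarrow r$. ∎

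**Example 1.** Let $S=\mathbb N$, with transitions $n+1\to n$, and let $\psi_n$ be the formula $\{n\}\Rightarrow\emptyset$. The runs refuting $\psi_n$ are those that start at some $k\ge n$. Hence $d(\psi_n)=n$.

The three completeness proofs use the invariant constructed in [8].

**Lemma 3.** *If $\mathcal S\models l\Rightarrow r$, there is a predicate $q$ such that $l\subseteq q\cup r$, $\ q\cap\bullet=\emptyset$ and $\partial q\subseteq q\cup r$.*

*Proof.* Let $w$ be the set of states from which every run visits $r$, and let $q=w\setminus r$. Then $w=q\cup r$, and $l\subseteq w$ by Lemma 1. A final state is a run by itself, so a final state in $w$ lies in $r$, and hence not in $q$. Finally, let $s\in q$ and $s\to s'$. For every run $\tau$ from $s'$, the run $s\,\tau$ visits $r$. Since $s\notin r$, the run $\tau$ visits $r$ too. Thus $s'\in w$. ∎

### 2.3 Components

**Definition 3 (Component [8]).** A system $\mathcal S'=(S',\to')$ is a *component* of $\mathcal S$, written $\mathcal S'\lhd\mathcal S$, if $S'\subseteq S$, the relation $\to'$ is the restriction of $\to$ to $S'$, and every state of $S'$ with a $\to$-successor outside $S'$ is final in $\mathcal S'$.

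Subsets of $S'$ are subsets of $S$, so a formula over $\mathcal S'$ is also a formula over $\mathcal S$. The definition immediately gives the following property.

> $(*)$ A state of $S'$ that is not final in $\mathcal S'$ has the same successors in $\mathcal S'$ and in $\mathcal S$.

**Theorem 1 (Validity and components).** *If $\mathcal S'\lhd\mathcal S$ and $\mathcal S'\models l\Rightarrow r$, then $\mathcal S\models l\Rightarrow r$.*

*Proof.* Follow a run of $\mathcal S$ starting in $l\subseteq S'$. By $(*)$, as long as the current state is not final in $\mathcal S'$, the run continues with a transition of $\mathcal S'$. The run is finite, so one of its prefixes is a run of $\mathcal S'$. By Lemma 1 this prefix visits $r$, and the same lemma gives the conclusion. ∎

## 3 The One-Rule Proof System

$$
\textsf{[Stp]}\ \ \frac{\partial l'\Rightarrow r}{l\Rightarrow r}\quad\text{if } l\subseteq l'\cup r \text{ and } l'\cap\bullet=\emptyset
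$$

*Figure 1: The rule of $\vdash$.*

Let $F(Y)$ be the set of conclusions of the instances of this rule whose premise lies in $Y$. The function $F$ is monotone, and $\mathcal S\vdash\varphi$ means $\varphi\in\nu F$.

**Soundness.** We compute the rank of the set of all provable formulas.

**Theorem 2 (Soundness of $\vdash$).** *If $\mathcal S\vdash\varphi$, then $\mathcal S\models\varphi$.*

*Proof.* Let $Y=\nu F$. Since $Y=F(Y)$, Lemma 2(ii) gives $d(Y)\ge d(Y)+1$. So $d(Y)=\infty$, and Lemma 1 applies. ∎

**Completeness.** An invariant provides a set of formulas that justifies itself.

**Theorem 3 (Completeness of $\vdash$).** *If $\mathcal S\models l\Rightarrow r$, then $\mathcal S\vdash l\Rightarrow r$.*

*Proof.* Take $q$ from Lemma 3 and let $X=\{p\Rightarrow r\mid p\subseteq q\cup r\}$. This set contains $l\Rightarrow r$ and $\partial q\Rightarrow r$. Choosing $l'=q$ in the rule shows $X\subseteq F(X)$, so $X\subseteq\nu F$. ∎

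## 4 The Asymmetrically-Compositional Proof System

$$
\begin{gathered}
\textsf{[Hyp]}\ \frac{}{\varphi}\ \text{ if }\varphi\in\mathcal H
\qquad
\textsf{[Trv]}\ \frac{}{r\Rightarrow r}
\qquad
\textsf{[Str]}\ \frac{l'\Rightarrow r}{l\Rightarrow r}\ \text{ if } l\subseteq l'
\\[2ex]
\textsf{[Spl]}\ \frac{l_1\Rightarrow r\qquad l_2\Rightarrow r}{l_1\cup l_2\Rightarrow r}
\qquad
\textsf{[Tra]}\ \frac{m\Rightarrow r}{l\Rightarrow r}\ \text{ if }\mathcal S\models l\Rightarrow m
\\[2ex]
\textsf{[Stp]}\ \frac{\partial l\Rightarrow r}{l\Rightarrow r}\ \text{ if } l\cap\bullet=\emptyset
\end{gathered}
$$

*Figure 2: The rules of $\Vdash$, for a fixed set $\mathcal H$ of hypotheses.*

Here [Stp] is coinductive and the other five rules are inductive. Precisely, let $F_{\mathcal H}(Y)$ be the least set of formulas that

- is closed under the five inductive rules, and
- contains the conclusion of each instance of [Stp] whose premise lies in $Y$.

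The function $F_{\mathcal H}$ is monotone, and $\mathcal S,\mathcal H\Vdash\varphi$ means $\varphi\in\nu F_{\mathcal H}$.

**Soundness.** The inductive rules preserve lower bounds on ranks, so the preceding argument still works.

**Theorem 4 (Soundness of $\Vdash$).** *If all formulas in $\mathcal H$ are valid and $\mathcal S,\mathcal H\Vdash\varphi$, then $\mathcal S\models\varphi$.*

*Proof.* Let $Y=\nu F_{\mathcal H}$ and $Z=\{\psi\mid d(\psi)\ge d(Y)+1\}$. By Lemma 1, the members of $\mathcal H$ and the side formula $l\Rightarrow m$ of [Tra] have rank $\infty$. Hence, by Lemma 2(i), $Z$ is closed under the five inductive rules. By Lemma 2(ii) with $l'=l$, it contains the conclusion of each instance of [Stp] with premise in $Y$.

Therefore $Y=F_{\mathcal H}(Y)\subseteq Z$, that is, $d(Y)\ge d(Y)+1$. So $d(Y)=\infty$, and Lemma 1 applies. ∎

**Completeness.** We reuse the set from Theorem 3.

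**Theorem 5 (Completeness of $\Vdash$).** *If $\mathcal S\models l\Rightarrow r$, then $\mathcal S,\emptyset\Vdash l\Rightarrow r$.*

*Proof.* Take $q$ and $X$ as in the proof of Theorem 3. Since $\partial q\Rightarrow r$ is in $X$, [Stp] puts $q\Rightarrow r$ in $F_\emptyset(X)$. Then [Trv], [Spl] and [Str] give $X\subseteq F_\emptyset(X)$, so $X\subseteq\nu F_\emptyset$. ∎

**Compositionality.** A hypothesis that has been proved can be discharged.

**Theorem 6.** *If $\mathcal S,\emptyset\Vdash\varphi'$ and $\mathcal S,\{\varphi'\}\Vdash\varphi$, then $\mathcal S,\emptyset\Vdash\varphi$.*

*Proof.* Apply Theorem 4 twice, then Theorem 5. ∎

Similarly, soundness, Theorem 1 and completeness show that a formula provable without hypotheses on a component, in $\vdash$ or $\Vdash$, is provable on the whole system.

## 5 The Symmetrically-Compositional Proof System

In the third system, hypotheses and conclusions are *tagged formulas* $(b,\varphi)$ with $b\in\{\mathsf F,\mathsf T\}$. We write $\mathcal S,\mathcal H\Vvdash(b,\varphi)$ if this sequent has a finite derivation by the rules of Figure 3. We omit $\mathcal S$ when it is fixed.

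$$
\begin{gathered}
\textsf{[Hyp]}\ \frac{}{\mathcal H\Vvdash(\mathsf T,\varphi)}\ \text{ if }(\mathsf F,\varphi)\in\mathcal H
\qquad
\textsf{[Trv]}\ \frac{}{\mathcal H\Vvdash(b,r\Rightarrow r)}
\\[2ex]
\textsf{[Str]}\ \frac{\mathcal H\Vvdash(b,l'\Rightarrow r)}{\mathcal H\Vvdash(b,l\Rightarrow r)}\ \text{ if } l\subseteq l'
\qquad
\textsf{[Spl]}\ \frac{\mathcal H\Vvdash(b,l_1\Rightarrow r)\quad\ \mathcal H\Vvdash(b,l_2\Rightarrow r)}{\mathcal H\Vvdash(b,l_1\cup l_2\Rightarrow r)}
\\[2ex]
\textsf{[Tra]}\ \frac{\mathcal H\Vvdash(b,l\Rightarrow m)\quad\ \mathcal H\Vvdash(b,m\Rightarrow r)}{\mathcal H\Vvdash(b,l\Rightarrow r)}
\qquad
\textsf{[Stp]}\ \frac{\mathcal H\Vvdash(\mathsf T,\partial l\Rightarrow r)}{\mathcal H\Vvdash(b,l\Rightarrow r)}\ \text{ if } l\cap\bullet=\emptyset
\\[2ex]
\textsf{[Cut]}\ \frac{\mathcal H\Vvdash(\mathsf F,\varphi')\quad\ \mathcal H\cup\{(\mathsf F,\varphi')\}\Vvdash(b,\varphi)}{\mathcal H\Vvdash(b,\varphi)}
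\\[2ex]
\textsf{[Cof]}\ \frac{\mathcal H\cup\{(\mathsf F,\varphi)\}\Vvdash(\mathsf F,\varphi)}{\mathcal H\Vvdash(b,\varphi)}
\qquad
\textsf{[Clr]}\ \frac{\mathcal H\Vvdash(b,\varphi)}{\mathcal H\cup\{(b',\varphi')\}\Vvdash(b,\varphi)}
\end{gathered}
$$

*Figure 3: The rules of $\Vvdash$.*

In [8, Figure 4], both premises of [Spl] are printed with $l_1$. This is a misprint: together with [Trv] and [Str], that rule would prove every formula. The derivations in [8] use the rule shown here.

**Soundness.** The rank of a set of tagged formulas is computed by ignoring the tags. Let $\varepsilon(\mathsf F)=1$ and $\varepsilon(\mathsf T)=0$. The next lemma does not assume that the hypotheses are valid, which is why a plain induction on derivations suffices.

**Lemma 4.** *If $\mathcal H\Vvdash(b,\varphi)$, then $d(\varphi)\ge d(\mathcal H)+\varepsilon(b)$.*

*Proof.* By induction on the derivation. Let $h$ be the rank of the hypothesis set in the conclusion of the last rule.

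- [Hyp]. Here $b=\mathsf T$ and $\varphi$ is among the hypotheses, so $d(\varphi)\ge h$.
- [Trv], [Str], [Spl], [Tra]. Each premise has the same hypotheses and tag as the conclusion, so its formula has rank at least $h+\varepsilon(b)$. Apply Lemma 2(i).
- [Stp]. By Lemma 2(ii) and the premise, $d(l\Rightarrow r)\ge d(\partial l\Rightarrow r)+1\ge h+1$.
- [Cut]. The first premise gives $d(\varphi')\ge h$, so $\mathcal H\cup\{(\mathsf F,\varphi')\}$ still has rank $h$. The second premise gives the claim.
- [Cof]. The premise gives $d(\varphi)\ge\min(h,d(\varphi))+1$. If $d(\varphi)<h$, then $d(\varphi)$ is finite and $d(\varphi)\ge d(\varphi)+1$, which is impossible. So the minimum is $h$, and $d(\varphi)\ge h+1$.
- [Clr]. The hypotheses of the premise form a subset of those of the conclusion, so their rank is at least $h$. The premise gives the claim. ∎

**Theorem 7 (Soundness of $\Vvdash$).** *If all formulas in $\mathcal H$ are valid and $\mathcal S,\mathcal H\Vvdash(b,\varphi)$, then $\mathcal S\models\varphi$.*

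*Proof.* By Lemma 1, $d(\mathcal H)=\infty$. By Lemma 4, $d(\varphi)=\infty$, so $\varphi$ is valid. ∎

The statement in [8] is the case in which $b$ and all tags in $\mathcal H$ are $\mathsf F$.

**Example 2.** In Example 1, let $\mathcal H=\{(\mathsf F,\psi_n)\}$, which has rank $n$. Rule [Hyp] derives $(\mathsf T,\psi_n)$, and [Stp] then derives $(\mathsf F,\psi_{n+1})$. So the bound of Lemma 4 is attained for both tags. The lemma also shows that $(\mathsf F,\psi_n)$ cannot be derived from $\mathcal H$. This is the premise that [Cof] would need in order to prove the invalid formula $\psi_n$.

**Completeness.** One application of [Cof], to the invariant, is enough.

**Theorem 8 (Completeness of $\Vvdash$).** *If $\mathcal S\models l\Rightarrow r$, then $\mathcal S,\emptyset\Vvdash(b,l\Rightarrow r)$ for either tag $b$.*

*Proof.* Take $q$ from Lemma 3 and let $\mathcal K=\{(\mathsf F,q\Rightarrow r)\}$. We derive, in order:

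1. $\mathcal K\Vvdash(\mathsf T,q\Rightarrow r)$, by [Hyp];
2. $\mathcal K\Vvdash(\mathsf T,\partial q\Rightarrow r)$, by [Trv], [Spl] and [Str], since $\partial q\subseteq q\cup r$;
3. $\mathcal K\Vvdash(\mathsf F,q\Rightarrow r)$, by [Stp], since $q\cap\bullet=\emptyset$;
4. $\emptyset\Vvdash(b,q\Rightarrow r)$, by [Cof];
5. $\emptyset\Vvdash(b,l\Rightarrow r)$, by [Trv], [Spl] and [Str], since $l\subseteq q\cup r$. ∎

**Compositionality.** The remaining results are obtained by manipulating derivations. The proof of the first is that of [8].

**Theorem 9.** *If $\mathcal H\cup\{(\mathsf F,\varphi_{1-i})\}\Vvdash(\mathsf F,\varphi_i)$ for both $i\in\{0,1\}$, then $\mathcal H\Vvdash(\mathsf F,\varphi_i)$ for both $i$.*

*Proof.* By symmetry, take $i=0$. From one assumption, [Clr] gives $\mathcal H\cup\{(\mathsf F,\varphi_0),(\mathsf F,\varphi_1)\}\Vvdash(\mathsf F,\varphi_0)$. A [Cut] with the other assumption gives $\mathcal H\cup\{(\mathsf F,\varphi_0)\}\Vvdash(\mathsf F,\varphi_0)$. Conclude by [Cof]. ∎

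**Lemma 5.** *If $\mathcal S'\lhd\mathcal S$, every $\Vvdash$-derivation over $\mathcal S'$ is a derivation over $\mathcal S$.*

*Proof.* Only [Stp] refers to transitions. Suppose that $l\subseteq S'$ contains no final state of $\mathcal S'$. By $(*)$, it contains no final state of $\mathcal S$, and $\partial l$ is the same in both systems. ∎

**Theorem 10.** *If $\mathcal S_i\lhd\mathcal S$ and $\mathcal S_i,\mathcal H\cup\{(\mathsf F,\varphi_{1-i})\}\Vvdash(\mathsf F,\varphi_i)$ for both $i\in\{0,1\}$, then $\mathcal S,\mathcal H\Vvdash(\mathsf F,\varphi_i)$ for both $i$.*

*Proof.* Apply Lemma 5, then Theorem 9. ∎

## 6 Comparison with Earlier Soundness Proofs

The table lists what each soundness proof uses. Ours all start from Lemmas 1 and 2.

| System | Proof in [8] | Proof given here |
|---|---|---|
| $\vdash$ | Coinduction on $\leadsto$ | $d(Y)\ge d(Y)+1$ |
| $\Vdash$ | A second coinductive relation on paths, its strong coinduction principle, its equality with $\leadsto$, and a combined induction and coinduction | The same inequality |
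| $\Vvdash$ | The sets of all hypotheses and all conclusions of a proof tree, a structural induction relating them, a last-occurrence function, and a well-founded induction on a three-part lexicographic order | One induction on derivations (Lemma 4) |

One could also adapt the bounded-validity method of [11] to $\Vvdash$. The inequality $d(\varphi)\ge n$ says that $\varphi$ holds on all runs of length less than $n$, so such an adaptation would prove a statement equivalent to Lemma 4. It would carry a quantifier over $n$ through every case. For [Tra], it would cut a run at a state of $m$ and apply the second premise to the remainder. For [Cof], it would open a second induction, on $n$.

Definition 2 removes these three steps. No run is cut in [Tra], because a refuting run need not start in $l$. The quantifier and the inner induction are replaced by the minimum that defines $d$, which exists because $\mathbb N$ is well ordered. The same definition also handles the two systems with infinite proofs, to which induction on derivations does not apply.

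## 7 Conclusions and Future Work

The three proof systems of Rusu and Nowak are sound for the same reason: the logical rules preserve lower bounds on the length of a refutation, and the step rule raises such bounds by one. With this argument, the additional compositionality of the third system costs only three short cases, those for [Cut], [Cof] and [Clr].

Unlike the soundness proofs of [8], ours have not been mechanised. They also use classical logic, notably to define $d$. Formalising them in a classical proof assistant is a natural next step.
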